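\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=22mm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
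\newcommand{\rc}{\mathrm{rc}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\rhoS}{\rho_{\mathrm S}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A Characterization of Degree-Two Measures of Concordance\\ Tangent to Kendall's Tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To first order, Kendall's tau is a multiple of Spearman's rho near independence, and it depends only on the diagonal section of the copula near comonotonicity.
We determine all bivariate measures of concordance of degree at most two with these two properties.
Either property alone leaves an infinite-dimensional family.
Together they leave exactly a simplex with seven vertices, which is a face of the convex set of measures of concordance of degree at most two.
The vertices are Kendall's tau, its radial-cross and diagonal-cross variants, and four measures obtained by shifting the unit square by one half modulo one.
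Within this simplex, the value at a single copula identifies Kendall's tau.
As an application, we show that every equivariant self-adjoint copula operator fixing independence, in the sense of Koike and Tsunekawa, is a weighted average of symmetries of the square.
\end{abstract}

\noindent\emph{MSC classification:} 62H20; 62H05; 60E15.\\
\noindent\emph{Keywords:} copula; degree; Kendall's tau; measure of concordance; positive operator; Spearman's rho.

\section{Introduction}

The axioms of \citet{scarsini1984} admit a great many measures of concordance; see \citet{nelsen2006} and \citet{durantesempi2016} for background.
One way of sorting them is by the degree of the polynomial, if any, that arises when a measure is evaluated along mixtures of two copulas.
\citet{edwardstaylor2009} described the measures of degree one, such as Spearman's rho $\rhoS$.
Degree two contains Kendall's tau $\tau$ and further examples due to \citet{borroni2019} and \citet{manstavicius2024}.
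\citet{koike2026} recently showed that every measure of concordance $\kappa$ of degree at most two is encoded by a field $(\nu_C)$ of measures on $(0,1)^2$, one for each copula $C$, which acts as its gradient:
\begin{align}\label{eq:gradient}
 \kappa((1-t)C+tD)=\kappa(C)+2t\int(D-C)\dd\nu_C+O(t^2).
\end{align}

The field of Kendall's tau is $4\mu_C$, where $\mu_C$ is the probability measure of $C$.
At the independence copula $\Pi$ and the comonotone copula $M$, this gives
\begin{align*}
 \tau((1-t)\Pi+tD)&=\tfrac23\,t\,\rhoS(D)+O(t^2),\\
 \tau((1-t)M+tD)&=1-\tfrac43\,t\,\{1-\varphi(D)\}+O(t^2),
\end{align*}
where $\varphi(D)=6\int_0^1D(u,u)\dd u-2$ is Spearman's footrule.
Relations between $\tau$ and these two coefficients have a long history; see \citet{daniels1944} and \citet{fredricks2007} for $\rhoS$, and \citet{diaconis1977} and \citet{kokol2026} for $\varphi$.
These works compare coefficients that are given in advance.
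We ask the converse question, which does not seem to have been considered:
\emph{which measures of concordance of degree at most two linearize to a multiple of Spearman's rho at $\Pi$, and to a functional of the diagonal section at $M$?}

The question constrains only two members of the field, so one might expect a large class of solutions.
In fact, the solutions are precisely the convex combinations of seven measures (Theorem~\ref{thm:main}).
Three of them are $\tau$ and the measures $\kappa_\rc$ and $\kappa_\dc$ of \citet{koike2026}.
The other four come from the \emph{half shift} $(u,v)\mapsto(u+\frac12,v+\frac12)$ modulo one.
The simplest of the four is
\begin{align}\label{eq:long}
 4\,\E\bigl[\sgn\{(U_1-U_2)(V_1-V_2)\}\,\one_{\{|U_1-U_2|>1/2,\ |V_1-V_2|>1/2\}}\bigr],
\end{align}
where $(U_1,V_1)$ and $(U_2,V_2)$ are independent with distribution function $C$.
Coefficients built from antisymmetric scores of pairs go back to \citet{daniels1944}, and rank correlations that discount nearby pairs appear in \citet{henzgen2015}.
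Our contribution is not this type of formula, but the identification of the seven measures and the proof that there are no other solutions.

The proof assumes no kernel and no smoothness.
A moment inequality first shows that the field at $M$ must be that of Kendall's tau.
The field then defines a positive operator that conserves three test functions.
An argument in the spirit of \citet{korovkin1953} shows that this operator moves mass only within orbits of eight points, and the symmetry of the quadratic part of $\kappa$ forces the proportions moved to be piecewise constant.

The classification also settles the scope of the operator construction of \citet{koike2026}.
They obtain a measure of concordance from any equivariant self-adjoint copula operator fixing $\Pi$, and exhibit a triangle of weighted averages of symmetries as examples.
We prove that these examples are the only such operators (Theorem~\ref{thm:operators}).

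Section~\ref{sec:prelim} fixes notation and recalls the measure field.
Section~\ref{sec:char} states the classification and shows that none of its assumptions can be dropped.
Section~\ref{sec:operators} treats copula operators, and Section~\ref{sec:conclusion} closes with an open problem.
Proofs are deferred to the Appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\Cop$ for the set of bivariate copulas, $W$ for the countermonotone copula, and $\lambda=\mu_\Pi$ for Lebesgue measure.
Integrals are over $(0,1)^2$ unless indicated otherwise.
Put
\begin{align*}
 \hat u=\min\{u,1-u\},\qquad \omega(u,v)=(M-W)(u,v)=\min\{\hat u,\hat v\}.
\end{align*}
The lines $u=1/2$ and $v=1/2$, which we call the \emph{medians}, cut the square into four quadrants. These are grouped as
\begin{align*}
 \Omega_\pm=\{(u,v)\in(0,1)^2:\pm(u-\tfrac12)(v-\tfrac12)>0\}.
\end{align*}

The maps $\pi(u,v)=(v,u)$ and $\sigma(u,v)=(1-u,v)$ generate the group $\mathcal D_4$, which acts on $\Cop$ by $\mu_{C^\gamma}=\gamma_\#\mu_C$.
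With $\varrho(u,v)=(1-u,1-v)$, the stabilizer of $M$ is the abelian group $\HH=\{\id,\pi,\varrho,\pi\varrho\}$.
We shall use $\sigma\pi\sigma=\pi\varrho$ and $C^\sigma-D^\sigma=-(C-D)\circ\sigma$.

\begin{definition}[Measure of concordance and degree]
A \emph{measure of concordance} is a map $\kappa:\Cop\to\R$ that is continuous for uniform convergence, is non-decreasing for the pointwise order, and satisfies $\kappa(M)=1$, $\kappa(C^\pi)=\kappa(C)$ and $\kappa(C^\sigma)=-\kappa(C)$.
Its \emph{degree is at most two} if $t\mapsto\kappa((1-t)C+tD)$ is a polynomial of degree at most two on $[0,1]$ for all $C,D\in\Cop$.
The convex set of these measures is denoted by $\K$.
\end{definition}

We rely on the following result of \citet[Proposition~3.2, Lemma~3.8 and Theorem~3.9]{koike2026}.

\begin{theorem}[Measure field]\label{thm:KT}
Every $\kappa\in\K$ is the diagonal of a unique symmetric and separately affine map $b_\kappa:\Cop\times\Cop\to\R$.
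There are unique non-negative Borel measures $\nu_C$ on $(0,1)^2$, $C\in\Cop$, with $\int\omega\dd\nu_C<\infty$ and
\begin{align}\label{eq:field}
 b_\kappa(C,D)=\int(C-\Pi)\dd\nu_\Pi+\int(D-\Pi)\dd\nu_C,\qquad C,D\in\Cop.
\end{align}
The map $C\mapsto\nu_C$ is affine, and it is equivariant: $\nu_{C^\gamma}=\gamma_\#\nu_C$ for $\gamma\in\mathcal D_4$.
\end{theorem}

Expanding $b_\kappa$ gives~\eqref{eq:gradient}.
This expansion determines $\nu_C$, because $\Pi+\varepsilon\phi$ is a copula for every $\phi\in C_c^\infty((0,1)^2)$ and all small $\varepsilon$.
The symmetry of $b_\kappa$ gives the \emph{reciprocity identity}
\begin{align}\label{eq:reciprocity}
 \int(A-A')\dd(\nu_C-\nu_{C'})=\int(C-C')\dd(\nu_A-\nu_{A'}),\qquad A,A',C,C'\in\Cop.
\end{align}

Let $Q(C,D)=4\int C\dd\mu_D-1$. The three measures
\begin{align*}
 \tau(C)=Q(C,C),\qquad \kappa_\rc(C)=Q(C^\varrho,C),\qquad
 \kappa_\dc(C)=\frac{Q(C^\pi,C)+Q(C^{\pi\varrho},C)}2
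\end{align*}
belong to $\K$. Their fields are $4\mu_C$, $4\mu_{C^\varrho}$ and $2(\mu_{C^\pi}+\mu_{C^{\pi\varrho}})$, respectively \citep[Section~4]{koike2026}.

\section{The characterization by two linearizations}\label{sec:char}

Section~\ref{sec:lin} formulates the two conditions and shows that they force tangency to Kendall's tau.
Section~\ref{sec:shift} constructs four further measures satisfying them, and Section~\ref{sec:theorem} states that the list is then complete.

\subsection{Linearizations at independence and comonotonicity}\label{sec:lin}

For $\kappa\in\K$ with field $(\nu_C)$, consider the following conditions.
\begin{enumerate}[label=\textup{(L\arabic*)}]
 \item\label{L1} $\nu_\Pi=c\lambda$ for some constant $c\ge0$.
 \item\label{L2} $\nu_M$ is concentrated on the diagonal $\{u=v\}$.
\end{enumerate}
Since $\rhoS(D)=12\int(D-\Pi)\dd\lambda$, Condition~\ref{L1} says that the first-order term of~\eqref{eq:gradient} at $C=\Pi$ is proportional to $\rhoS(D)$.
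Condition~\ref{L2} holds if and only if the first-order term at $C=M$ depends only on $u\mapsto D(u,u)$.
For the ``if'' part, compare $D=\Pi$ with $D=\Pi+\varepsilon\phi$, where $\phi\ge0$ is supported off the diagonal.

Condition~\ref{L2} alone already restricts the field at independence.

\begin{proposition}[Moment inequality]\label{prop:moment}
If $\kappa\in\K$ satisfies~\ref{L2}, then
\begin{align}\label{eq:moment}
 \int\hat u^2\dd\nu_\Pi\le\int(M-\Pi)\dd\nu_\Pi.
\end{align}
Equality holds if and only if $\nu_M$ and $\nu_\Pi$ have the same first marginal.
\end{proposition}

For instance, van der Waerden's coefficient is represented by $\mathrm d\Phi^{-1}\otimes\mathrm d\Phi^{-1}$, where $\Phi$ is the standard normal distribution function.
The left-hand side of~\eqref{eq:moment} is infinite for this measure.
Hence no positive multiple of this coefficient is the linearization at $\Pi$ of a $\kappa\in\K$ satisfying~\ref{L2}.
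Spearman's rho, on the other hand, is a case of equality, which has the following consequence.

\begin{corollary}[Tangency]\label{cor:tangent}
If $\kappa\in\K$ satisfies~\ref{L1} and~\ref{L2}, then $\nu_C=4\mu_C$ for $C\in\{\Pi,M,W\}$.
\end{corollary}

\subsection{Half-shift measures}\label{sec:shift}

We identify the square with the torus $\R^2/\mathbb Z^2$ and let $\eta(u,v)=(u+\frac12,v+\frac12)$ be the half shift.
It commutes with $\mathcal D_4$, so that
\begin{align*}
 \G=\HH\cup\eta\HH
\end{align*}
is an abelian group of order eight in which $g^2=\id$ for every $g$.
Each $g\in\G$ preserves $\lambda$, $\mu_M$, $\Omega_+$ and $\Omega_-$.
Write $\bar g=\sigma g\sigma\in\G$, and define
\begin{align*}
 T_g=g\ \text{ on }\Omega_+,\qquad T_g=\bar g\ \text{ on }\Omega_-.
\end{align*}
Since $\mu_C(\Omega_+\cup\Omega_-)=1$, the measure $(T_g)_\#\mu_C$ is defined for every copula $C$.

For $t\in[1/2,1)$ and independent $(U,V)\sim C$ and $(U',V')\sim D$, let
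\begin{align*}
 B_t(C,D)=\frac{\Prob(U-U'>t,\ V-V'>t)+\Prob(U'-U>t,\ V'-V>t)}{(1-t)^2}.
\end{align*}

\begin{definition}[Half-shift measures]
For $h\in\HH$ and $t\in[1/2,1)$, set
\begin{align*}
 \tau_{h,t}(C)=B_t(C^h,C)-B_t\bigl((C^\sigma)^h,C^\sigma\bigr).
\end{align*}
The four functionals $\tau_h=\tau_{h,1/2}$, $h\in\HH$, are the \emph{half-shift measures}.
\end{definition}

\begin{proposition}[Fields of the half-shift measures]\label{prop:shift}
Every $\tau_{h,t}$ belongs to $\K$ and satisfies~\ref{L2}.
Its field at $\Pi$ is $(1-t)^{-2}\lambda$ restricted to $\{\hat u<1-t,\ \hat v<1-t\}$.
The field of $\tau_h$ is $\nu_C=4(T_{\eta h})_\#\mu_C$, and $\tau_h$ also satisfies~\ref{L1}.
\end{proposition}

These measures have simple kernels.
Let $\ell(s)=\sgn(s)\one_{\{|s|>1/2\}}$, let $(U_1,V_1)$ and $(U_2,V_2)$ be independent with distribution function $C$, and put
\begin{align*}
 X=\ell(V_1-U_2)\,\ell(U_1-V_2),\qquad Y=\ell(V_1+U_2-1)\,\ell(U_1+V_2-1).
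\end{align*}
With $X^\pm$ and $Y^\pm$ denoting positive and negative parts, the definition reads
\begin{align*}
 \tau_\id(C)&=4\,\E[\ell(U_1-U_2)\,\ell(V_1-V_2)], &\tau_\pi(C)&=4\,\E[X^+-Y^-],\\
 \tau_\varrho(C)&=4\,\E[\ell(U_1+U_2-1)\,\ell(V_1+V_2-1)], &\tau_{\pi\varrho}(C)&=4\,\E[Y^+-X^-].
\end{align*}
In particular, $\tau_\id$ is the measure in~\eqref{eq:long}.

\subsection{The characterization theorem}\label{sec:theorem}

\begin{theorem}[Measures tangent to Kendall's tau]\label{thm:main}
For a measure of concordance $\kappa$ of degree at most two, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\kappa$ satisfies~\ref{L1} and~\ref{L2}.
 \item The field of $\kappa$ agrees with that of Kendall's tau at $\Pi$ and at $M$.
 \item There are seven non-negative weights with sum one such that
 \begin{align}\label{eq:simplex}
  \kappa=w_\tau\tau+w_\rc\kappa_\rc+w_\dc\kappa_\dc+\sum_{h\in\HH}w_h\tau_h.
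 \end{align}
\end{enumerate}
The weights are unique, so these measures form a six-dimensional simplex.
This simplex is a face of $\K$.
In particular, its seven vertices are extreme points of $\K$.
\end{theorem}

One further number separates Kendall's tau from the rest of the simplex.
Let $C_0$ be the ordinal sum that equals $4uv$ on $[0,1/4]^2$ and $M$ elsewhere.

\begin{corollary}[Kendall's tau]\label{cor:kendall}
If $\kappa\in\K$ satisfies~\ref{L1} and~\ref{L2}, then $11/12\le\kappa(C_0)\le15/16$.
Moreover, $\kappa(C_0)=15/16$ if and only if $\kappa=\tau$.
\end{corollary}

The next three examples show that each assumption is needed.

\begin{example}[Without~\ref{L1}]
The measures $\tau_{\id,t}$, $1/2\le t<1$, satisfy~\ref{L2}.
They are linearly independent, since their fields at $\Pi$ are.
\end{example}

\begin{example}[Without~\ref{L2}]
Let $f$ be measurable with $|f|\le1$, $f\circ\pi=f$, $f\circ\sigma=-f$ and $\int(M-\Pi)f\dd\lambda=0$.
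Then $I_f(C)=\int(C-\Pi)f\dd\lambda$ is $\mathcal D_4$-invariant and $|I_f|\le1/4$.
Put $\kappa_f=\rhoS\cdot(1+I_f)$.
Its derivative along the segment from $C$ to $D\ge C$ is $\int(D-C)\{12(1+I_f)+\rhoS f\}\dd\lambda\ge0$, where $I_f$ and $\rhoS$ are evaluated at the current point.
Hence $\kappa_f\in\K$, and its linearization at $\Pi$ is $\rhoS$.
The map $f\mapsto\kappa_f-\rhoS$ is linear, and it is injective because $\{\rhoS\ne0\}$ is dense in $\Cop$.
Thus~\ref{L1} alone also leaves an infinite-dimensional family.
\end{example}

\begin{example}[Degree three]
Let $\beta(C)=4C(1/2,1/2)-1$ be Blomqvist's beta.
The measure of concordance $(\tau+\beta^3)/2$ linearizes to $\rhoS/3$ at $\Pi$ and to a functional of the diagonal section at $M$.
It is cubic on the segment from $\Pi$ to $M$, and so is not of the form~\eqref{eq:simplex}.
\end{example}

\section{Rigidity of copula operators}\label{sec:operators}

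Consider a map $\Theta:\Cop\to\Cop$ such that, for all $C,D\in\Cop$ and $\gamma\in\mathcal D_4$,
\begin{enumerate}[label=\textup{(S\arabic*)}]
 \item\label{S1} $\Theta(C^\gamma)=\Theta(C)^\gamma$;
 \item\label{S2} $\Theta(\Pi)=\Pi$;
 \item\label{S3} $Q(\Theta(C),D)=Q(C,\Theta(D))$.
\end{enumerate}
By \citet[Proposition~4.1]{koike2026}, the functional $\kappa_\Theta(C)=Q(\Theta(C),C)$ then belongs to $\K$ and has the field $4\mu_{\Theta(C)}$.
Their Proposition~4.2 states that a weighted average of the maps $C\mapsto C^\gamma$ satisfies~\ref{S1}--\ref{S3} exactly when it has the form~\eqref{eq:triangle} below.
The restriction to weighted averages turns out to be superfluous.

\begin{theorem}[All self-adjoint copula operators]\label{thm:operators}
A map $\Theta:\Cop\to\Cop$ satisfies~\ref{S1}--\ref{S3} if and only if
\begin{align}\label{eq:triangle}
 \Theta(C)=w_\tau C+w_\rc C^\varrho+w_\dc\frac{C^\pi+C^{\pi\varrho}}2,\qquad C\in\Cop,
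\end{align}
for some non-negative $w_\tau,w_\rc,w_\dc$ with sum one.
\end{theorem}

\begin{remark}[The half shift as an operator]
The map $u\mapsto u+\frac12$ modulo one preserves uniformity; see \citet{hofertpang2025} for such transformations in general.
Hence $\mu_{\Theta(C)}=\eta_\#\mu_C$ defines an equivariant copula operator fixing $\Pi$, $M$ and $W$.
By Proposition~\ref{prop:shift}, $4\mu_{\Theta(C)}$ is the field of $\tau_\id$.
By Theorems~\ref{thm:main} and~\ref{thm:operators}, this operator violates~\ref{S3}.
Thus, even under~\ref{S1} and~\ref{S2}, self-adjointness is not necessary for $4\mu_{\Theta(C)}$ to be the field of a measure of concordance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Two first-order properties of Kendall's tau reduce the measures of concordance of degree at most two to a simplex with seven vertices.
The operators satisfying~\ref{S1}--\ref{S3} generate exactly one triangular face of this simplex, and the half shift accounts for the other four vertices.

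It remains open which measures $\nu_\Pi$ are compatible with~\ref{L2}.
Proposition~\ref{prop:moment} gives a necessary condition, and we have described the solutions only when $\nu_\Pi$ is a multiple of Lebesgue measure.

\begin{thebibliography}{99}

\bibitem[Borroni(2019)]{borroni2019}
Borroni, C.~G. (2019). Mutual association measures. \emph{Statistical Methods \& Applications}, 28(4):571--591.

\bibitem[Daniels(1944)]{daniels1944}
Daniels, H.~E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika}, 33(2):129--135.

\bibitem[Diaconis and Graham(1977)]{diaconis1977}
Diaconis, P. and Graham, R.~L. (1977). Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society, Series B}, 39(2):262--268.

\bibitem[Durante and Sempi(2016)]{durantesempi2016}
Durante, F. and Sempi, C. (2016). \emph{Principles of Copula Theory}. CRC Press, Boca Raton, FL.

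\bibitem[Edwards and Taylor(2009)]{edwardstaylor2009}
Edwards, H.~H. and Taylor, M.~D. (2009). Characterizations of degree one bivariate measures of concordance. \emph{Journal of Multivariate Analysis}, 100(8):1777--1791.

\bibitem[Fredricks and Nelsen(2007)]{fredricks2007}
Fredricks, G.~A. and Nelsen, R.~B. (2007). On the relationship between Spearman's rho and Kendall's tau for pairs of continuous random variables. \emph{Journal of Statistical Planning and Inference}, 137(7):2143--2150.

\bibitem[Henzgen and H\"ullermeier(2015)]{henzgen2015}
Henzgen, S. and H\"ullermeier, E. (2015). Weighted rank correlation: A flexible approach based on fuzzy order relations. In \emph{Machine Learning and Knowledge Discovery in Databases (ECML PKDD 2015)}. Springer.

\bibitem[Hofert and Pang(2025)]{hofertpang2025}
Hofert, M. and Pang, Z. (2025). W-transforms: Uniformity-preserving transformations and induced dependence structures. arXiv:2509.26280.

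\bibitem[Koike and Tsunekawa(2026)]{koike2026}
Koike, T. and Tsunekawa, H. (2026). A characterization of measures of concordance of degree two. arXiv:2608.17669. Statement numbers refer to the version dated December 8, 2026.

\bibitem[Kokol Bukov\v{s}ek et~al.(2026)]{kokol2026}
Kokol Bukov\v{s}ek, D., Lazi\'c, P., Moj\v{s}kerc, B., and Stopar, N. (2026). The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau. arXiv:2601.07993.

\bibitem[Korovkin(1953)]{korovkin1953}
Korovkin, P.~P. (1953). On convergence of linear positive operators in the space of continuous functions. \emph{Doklady Akademii Nauk SSSR}, 90:961--964.

\bibitem[Manstavi\v{c}ius(2024)]{manstavicius2024}
Manstavi\v{c}ius, M. (2024). A few generalizations of Kendall's tau. Part~I: Construction. \emph{Nonlinear Analysis: Modelling and Control}, 29(4):783--801.

\bibitem[Nelsen(2006)]{nelsen2006}
Nelsen, R.~B. (2006). \emph{An Introduction to Copulas}. Springer, New York, 2nd edition.

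\bibitem[Scarsini(1984)]{scarsini1984}
Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8(3):201--218.

\end{thebibliography}

\newpage
\appendix
\section*{Appendices}

\section{Proofs for Section~\ref{sec:lin}}

\subsection{Linear extension of the field}

Fix $\kappa\in\K$.
Let $\UU$ be the space of $f\in L^\infty(\lambda)$ whose marginals $\int_0^1f(\cdot,v)\dd v$ and $\int_0^1f(u,\cdot)\dd u$ are almost everywhere constant.
It is spanned by the bounded copula densities, which form a convex subset of the hyperplane $\int f\dd\lambda=1$.
The map sending the density of $A$ to $\nu_A$ is affine.
It therefore extends uniquely to a linear map $\Lambda$ from $\UU$ to the differences of measures that integrate $\omega$.
A non-negative element of $\UU$ is a multiple of a copula density, so $\Lambda$ is positive.
In particular, $|\Lambda f|\le\|f\|_\infty\nu_\Pi$.

If $f\in\UU$ has zero marginals, then $F(u,v)=\int_{(0,u)\times(0,v)}f\dd\lambda$ is a multiple of $A-\Pi$ for some copula $A$.
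Thus~\eqref{eq:reciprocity} yields
\begin{align}\label{eq:linear:rec}
 \int F\dd(\nu_C-\nu_{C'})=\int(C-C')\dd(\Lambda f),\qquad C,C'\in\Cop.
\end{align}

Let $P$ be the copula with density $2\cdot\one_{\Omega_+}$, and let $\Gamma=M-P$. Then
\begin{align}\label{eq:Gamma}
 \Gamma=\omega-2\hat u\hat v>0\ \text{ on }\Omega_+,\qquad \Gamma=0\ \text{ elsewhere}.
\end{align}

\begin{lemma}[Separation of quadrants]\label{lem:separation}
Assume~\ref{L2}.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $\nu_P(\Omega_-)=\nu_{P^\sigma}(\Omega_+)=0$.
 \item If $f\in\UU$ is non-negative on $\Omega_+$, then so is $\Lambda f$.
 \item Let $A\in\Cop$ satisfy $A(1/2,1/2)=1/2$, and let $\alpha$ be a non-decreasing Lipschitz function on $[0,1/2]$ with $\alpha(0)=0$. Then
 \begin{align*}
  \int\alpha(\hat u)\dd\nu_A\le\int\alpha(\hat u)\dd\nu_M<\infty,
 \end{align*}
 and the same holds with $\hat v$ in place of $\hat u$.
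\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $P^\sigma-W=\Gamma\circ\sigma$, reciprocity gives
\begin{align*}
 \int\Gamma\dd(\nu_{P^\sigma}-\nu_W)=\int\Gamma\circ\sigma\dd(\nu_M-\nu_P).
\end{align*}
By equivariance and~\ref{L2}, we have $\int\Gamma\dd\nu_W=\int\Gamma\circ\sigma\dd\nu_M=0$.
Hence
\begin{align*}
 0\le\int\Gamma\dd\nu_{P^\sigma}=-\int\Gamma\circ\sigma\dd\nu_P\le0,
\end{align*}
and (i) follows from~\eqref{eq:Gamma}.

(ii) The function $f+\|f\|_\infty\one_{\Omega_-}\in\UU$ is non-negative, and $\Lambda\one_{\Omega_-}=\nu_{P^\sigma}/2$ vanishes on $\Omega_+$.

(iii) Let $F_n(u,v)=\alpha(\hat u)\min\{n\hat v,1\}$.
Its mixed derivative $f_n$ is bounded, has zero marginals, and is non-negative on $\Omega_+$.
The assumption on $A$ means that $\mu_A(\Omega_-)=0$, so the non-negative function $M-A$ vanishes outside $\Omega_+$.
By~\eqref{eq:linear:rec} and (ii),
\begin{align*}
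 \int F_n\dd(\nu_M-\nu_A)=\int(M-A)\dd(\Lambda f_n)\ge0.
\end{align*}
The inequality follows by monotone convergence.
Finiteness holds because $\alpha(\hat u)$ is at most a multiple of $\hat u$, and $\hat u=\omega$ on the diagonal.
The argument for $\hat v$ is the same.
\end{proof}

\subsection{Proposition~\ref{prop:moment} and Corollary~\ref{cor:tangent}}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
We have $\nu_\Pi=(\nu_P+\sigma_\#\nu_P)/2$, and $\hat u$ is $\sigma$-invariant.
Hence $\hat u$ has the same distribution under $\nu_P$ and $\nu_\Pi$.
Apply Lemma~\ref{lem:separation}(iii) to $A=P$, and let $\alpha$ decrease to the indicator of $[s,1/2]$.
Dominated convergence gives
\begin{align}\label{eq:tails}
 \nu_\Pi(\hat u\ge s)\le\nu_M(\hat u\ge s)<\infty,\qquad 0<s\le1/2.
\end{align}

The copula $(M+W)/2$ is fixed by $\sigma$, so $\kappa$ vanishes there.
Since $\kappa(M)+\kappa(W)=0$, it follows that $b_\kappa(M,W)=0$.
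By~\eqref{eq:field}, this means $\int(M-\Pi)\dd\nu_\Pi=\int(\Pi-W)\dd\nu_M$.
On the diagonal, $\Pi-W=\hat u^2$. Therefore
\begin{align*}
 \int(M-\Pi)\dd\nu_\Pi=\int_0^{1/2}2s\,\nu_M(\hat u\ge s)\dd s
 \ge\int_0^{1/2}2s\,\nu_\Pi(\hat u\ge s)\dd s=\int\hat u^2\dd\nu_\Pi.
\end{align*}
Both sides of~\eqref{eq:tails} are left-continuous in $s$.
Thus equality holds if and only if $\hat u$ has the same distribution under $\nu_M$ and $\nu_\Pi$.
Both measures are $\varrho$-invariant, so this is equivalent to equality of their first marginals.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tangent}]
For $\nu_\Pi=c\lambda$, both sides of~\eqref{eq:moment} equal $c/12$.
The case of equality and~\ref{L2} give $\nu_M=c\mu_M$, and equivariance gives $\nu_W=c\mu_W$.
Finally, \eqref{eq:field} yields $1=b_\kappa(M,M)=c/12+c/6$, so $c=4$.
\end{proof}

\section{Proofs for Section~\ref{sec:shift}}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
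The map $B_t$ is symmetric and separately affine.
It satisfies $B_t(C^h,D^h)=B_t(C,D)$ for $h\in\HH$, $B_t(M,M)=1$ and $B_t(W,W)=0$.
It is also jointly continuous.
Indeed, uniform convergence of copulas implies weak convergence of the product measures, and the boundaries of the defining events lie in the null event $\{|U-U'|=t\}\cup\{|V-V'|=t\}$.

Let $m_C$ be the measure obtained by restricting $(1-t)^{-2}\mu_C$ to the disjoint squares $(0,1-t)^2$ and $(t,1)^2$ and interchanging these squares by translation.
The survival functions of $D$ and $\Pi$ differ by $D-\Pi$.
Conditioning on $(U,V)$ therefore gives
\begin{align*}
 B_t(C,D)-B_t(C,\Pi)=\int(D-\Pi)\dd m_C.
\end{align*}

Put $b(C,D)=B_t(C^h,D)-B_t((C^\sigma)^h,D^\sigma)$, whose diagonal is $\tau_{h,t}$.
This map is continuous and separately affine, and it is symmetric because $h^2=\id$.
Since $D^\sigma-\Pi=-(D-\Pi)\circ\sigma$,
\begin{align}\label{eq:shift:field}
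 b(C,D)-b(C,\Pi)=\int(D-\Pi)\dd\nu_C,\qquad \nu_C:=m_{C^h}+\sigma_\#m_{(C^\sigma)^h}\ge0.
\end{align}
Hence $b$ is non-decreasing in each argument, and its diagonal is monotone.
Clearly $b(M,M)=1$ and $b(C^\sigma,D^\sigma)=-b(C,D)$.
We also have $b(C^\pi,D^\pi)=b(C,D)$, because $\HH$ is abelian and $(C^\pi)^\sigma=(C^\sigma)^{\pi\varrho}$.
Thus $\tau_{h,t}\in\K$, with the field in~\eqref{eq:shift:field}.

Since $m_W=0$ and $m_M$ is concentrated on the diagonal, \ref{L2} holds.
Taking $C=\Pi$ gives the stated field at independence, which is $4\lambda$ when $t=1/2$.
For $t=1/2$, we have $m_C=4\eta_\#(\mu_C|_{\Omega_+})$, and so
\begin{align*}
 \nu_C=4(\eta h)_\#(\mu_C|_{\Omega_+})+4(\sigma\eta h\sigma)_\#(\mu_C|_{\Omega_-})=4(T_{\eta h})_\#\mu_C.
\end{align*}
This completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:theorem}}

\subsection{The operator on the concordant quadrants}\label{sec:Lplus}

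In this subsection, $\kappa\in\K$ satisfies~\ref{L2}, and $\nu_\Pi$ is bounded above by a multiple of $\lambda$.
Then $\Lambda f=4(Lf)\lambda$ defines a positive linear operator $L:\UU\to L^\infty(\lambda)$.
By equivariance, $L(f\circ\gamma)=(Lf)\circ\gamma$ for $\gamma\in\mathcal D_4$.
Identities between elements of $L^\infty$ are understood almost everywhere.

Let $\VV$ be the space of $f\in L^\infty(\Omega_+)$ that have the same integral over $(0,1/2)^2$ and $(1/2,1)^2$.
The restriction to $\Omega_+$ of an element of $\UU$ lies in $\VV$.
Conversely, let $f\in\VV$ have marginals $r_1$ and $r_2$, and integral $m$ over each of the two quadrants.
Setting $f(u,v)=4m-2r_1(u)-2r_2(v)$ on $\Omega_-$ extends $f$ to an element of $\UU$ with zero marginals.
By Lemma~\ref{lem:separation}(ii), the restriction of $Lf$ to $\Omega_+$ does not depend on the extension, and it defines a positive linear operator
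\begin{align*}
 L_+:\VV\to L^\infty(\Omega_+).
\end{align*}

We next introduce the $\G$-invariant functions
\begin{align*}
 x=|\hat u-\hat v|,\qquad y=|\hat u+\hat v-\tfrac12|.
\end{align*}
Their zero sets are the diagonals of the four quadrants.
Together with the medians, these diagonals cut the square into sixteen open \emph{triangles}.
The pair $(x,y)$ maps each triangle affinely onto $\{x>0,\ y>0,\ x+y<1/2\}$.
The group $\G$ permutes the eight triangles of $\Omega_+$ simply transitively, and likewise those of $\Omega_-$.
On $\Omega_+$, we obtain from~\eqref{eq:Gamma} that
\begin{align}\label{eq:xy}
 x=\hat u+\hat v-2\omega,\qquad x^2=\hat u^2+\hat v^2-\omega+\Gamma,\qquad y^2=(\tfrac12-x)^2-2\Gamma.
\end{align}

A \emph{cell} is a set of the form
\begin{align*}
 E=\Omega_+\cap\{s<x\le s'\}\cap\{tx<\Gamma\le t'x\}
\end{align*}
with rational $0<s<s'$ and $0<t<t'$.
Cells are $\G$-invariant, so their indicators belong to $\VV$.
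We call $\kappa$ \emph{local} if it satisfies the assumptions of this subsection and
\begin{align}\label{eq:local}
 L_+\one_{\Omega_+\setminus E}=0\quad\text{on }E,\qquad\text{for every cell }E.
\end{align}

\subsection{Three conserved functions}

\begin{lemma}[Locality]\label{lem:local}
If $\kappa\in\K$ satisfies~\ref{L1} and~\ref{L2}, then $\kappa$ is local.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:tangent}, $\nu_P+\nu_{P^\sigma}=8\lambda$.
With Lemma~\ref{lem:separation}(i), we get $\nu_C=4\mu_C$ for $C\in\{\Pi,M,W,P\}$.
In particular, $L\one_{\Omega_+}=\one_{\Omega_+}$ and $L_+1=1$.
For bounded $\psi$, define the linear functional
\begin{align*}
 R_\psi(f)=\int_{\Omega_+}\psi\,(L_+f-f)\dd\lambda,\qquad f\in\VV.
\end{align*}
Since $R_\psi(1)=0$, evaluating it at $\|f\|_\infty\pm f$ shows the following.
\begin{itemize}
 \item[$(*)$] If $R_\psi$ has one sign on the non-negative elements of a subspace of $\VV$ containing the constants, then it vanishes on that subspace.
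\end{itemize}

\emph{Step 1: functions with constant marginals.}
Let $f\in\UU$ have zero marginals, and let $C,C'\in\{M,W,P\}$.
The left-hand side of~\eqref{eq:linear:rec} is the same for $\kappa$ as for $\tau$, and for $\tau$ we have $\Lambda f=4f\lambda$.
Hence
\begin{align}\label{eq:conserved}
 \int\Gamma\,(Lf-f)\dd\lambda=\int\omega\,(Lf-f)\dd\lambda=0.
\end{align}
As $L1=1$, this holds for all $f\in\UU$.
Since $\Gamma$ vanishes outside $\Omega_+$, we conclude that $R_\Gamma=0$ on $\VV$.

Let $\UU_+\subset\VV$ consist of the functions whose extension by zero belongs to $\UU$.
For such an extension, positivity gives $Lf=0$ on $\Omega_-$.
Thus~\eqref{eq:conserved} shows that $R_\omega=0$ on $\UU_+$.
If $f\in\UU_+$ is the density of a copula $A$, then $A(1/2,1/2)=1/2$.
For $\psi\in\{\hat u,\hat v,\hat u^2,\hat v^2\}$, Lemma~\ref{lem:separation}(iii) gives
\begin{align*}
 \int_{\Omega_+}\psi\,L_+f\dd\lambda\le\int\psi\dd\mu_M=\int_{\Omega_+}\psi f\dd\lambda.
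\end{align*}
By $(*)$, $R_\psi=0$ on $\UU_+$ for these four functions.
It follows from~\eqref{eq:xy} that $R_x=R_{x^2}=0$ on $\UU_+$.

\emph{Step 2: invariant functions.}
Let $f\in L^\infty(\Omega_+)$ be non-negative and $\HH$-invariant.
Its two marginals coincide; call them $r$.
Divide $(0,1)$ into $2n$ intervals $J_i$ of equal length, and put
\begin{align*}
 f_n(u,v)=\sum_{i=1}^{2n}\frac{r(u)\,r(v)}{\int_{J_i}r(s)\dd s}\,\one_{J_i\times J_i}(u,v),
\end{align*}
omitting terms with zero denominator.
The function $f_n$ is bounded and non-negative, has the same marginals as $f$, and vanishes outside $\Omega_+\cap\{x\le1/(2n)\}$.
Hence $f_n\in\VV$ and $f-f_n\in\UU_+$.
For $\psi\in\{x,x^2\}$, Step~1 and positivity yield
\begin{align*}
 R_\psi(f)=R_\psi(f_n)\ge-\int_{\Omega_+}\psi f_n\dd\lambda\ge-\frac1{2n}\int_{\Omega_+}f\dd\lambda.
\end{align*}
Let $n\to\infty$ and apply $(*)$.
We find that $R_x$, $R_{x^2}$ and $R_\Gamma$ vanish on all $\HH$-invariant elements of $L^\infty(\Omega_+)$.

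\emph{Step 3: level sets.}
Let $\psi=x^2-sx$ or $\psi=\Gamma-tx$, with $s,t>0$.
Then $\psi$ is $\HH$-invariant and is a non-zero polynomial on each triangle of $\Omega_+$.
For $f=\one_{\{\psi>0\}}$, we have $0\le L_+f\le1$, and so $\psi\,(f-L_+f)\ge0$.
By Step~2, this function has integral zero.
Since $\psi\ne0$ almost everywhere, $L_+f=f$.

The $\HH$-invariant sets $E\subset\Omega_+$ with $L_+\one_E=\one_E$ are closed under complements in $\Omega_+$.
They are also closed under intersections.
Indeed, for two such sets, positivity gives $L_+\one_Z\le\one_Z$ for each of the four atoms $Z$ that they generate, and both sides sum to one.
Every cell is a Boolean combination of the sets $\{\psi>0\}$, which proves~\eqref{eq:local}.
\end{proof}

\subsection{Classification of local measures}

\begin{lemma}[Eight-point representation]\label{lem:eight}
Let $\kappa$ be local.
There are non-negative functions $p_g\in L^\infty(\lambda)$, $g\in\G$, with $p_g\circ\varrho=p_g$ and $p_{\bar g}=p_g\circ\sigma$, such that
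\begin{align}\label{eq:eight}
 Lf=\sum_{g\in\G}p_g\cdot(f\circ g)
\end{align}
for every $f\in\UU$ that is continuous on $(0,1)^2$.
\end{lemma}

\begin{proof}
Let $f\in\VV$ be continuous on each triangle.
For a cell $E$, we have $|f|\le\|f\|_{L^\infty(E)}+\|f\|_\infty\one_{\Omega_+\setminus E}$.
By~\eqref{eq:local}, $|L_+f|\le\|f\|_{L^\infty(E)}\,L_+1$ on $E$.
There are countably many cells, so one null set serves for all of them.

Let $z$ lie in a triangle of $\Omega_+$, and take cells containing $z$ with $s'-s\to0$ and $t'-t\to0$.
On these cells, $x$ and $\Gamma$ converge uniformly to their values at $z$, and so does $y$ by~\eqref{eq:xy}.
The cells therefore shrink to the orbit $\G z$, and we obtain
\begin{align}\label{eq:pointwise}
 |L_+f(z)|\le L_+1(z)\,\max_{g\in\G}|f(gz)|\qquad\text{for almost every }z\in\Omega_+.
\end{align}

For a triangle $\Delta\subset\Omega_+$, the function $e_\Delta=(x-y)\one_\Delta$ has integral zero and hence belongs to $\VV$.
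Define
\begin{align*}
 p_g(z)=\frac{L_+e_{g\Delta}(z)}{(x-y)(z)},\qquad z\in\Delta,\quad x(z)\ne y(z).
\end{align*}
Apply~\eqref{eq:pointwise} to $f-\sum_{\Delta'}c_{\Delta'}e_{\Delta'}$ with rational coefficients.
Outside one null set, the inequality holds for all rational coefficients, and hence for all real ones.
For $z\in\Delta$, choose $c_{g\Delta}=f(gz)/(x-y)(z)$.
The right-hand side then vanishes, so $L_+f(z)=\sum_gp_g(z)f(gz)$.

Taking $f=1$ gives $\sum_gp_g=L_+1$.
Taking $f=0$ and $c_{g\Delta}=\sgn p_g(z)$ in the same inequality gives $\sum_g|p_g|\le L_+1$.
Thus the $p_g$ are non-negative and bounded.
They are $\varrho$-invariant, because $L_+$ commutes with $\varrho$ and $e_{g\varrho\Delta}\circ\varrho=e_{g\Delta}$.

Finally, define $p_{\bar g}=p_g\circ\sigma$ on $\Omega_-$.
For $z\in\Omega_-$ and continuous $f\in\UU$,
\begin{align*}
 Lf(z)=L(f\circ\sigma)(\sigma z)=\sum_{g\in\G}p_g(\sigma z)f(\bar gz),
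\end{align*}
which is~\eqref{eq:eight}.
\end{proof}

\begin{lemma}[Constant weights]\label{lem:constant}
In Lemma~\ref{lem:eight}, each $p_g$ equals a constant $a_g$ on $\Omega_+$, and hence equals $a_{\bar g}$ on $\Omega_-$.
Moreover, $a_\pi=a_{\pi\varrho}$.
\end{lemma}

\begin{proof}
Write $\partial_{12}=\partial^2/\partial u\,\partial v$.
We regard functions in $C_c^\infty((0,1)^2)$ as smooth functions on the torus, where $\partial_{12}$ commutes with every $g\in\G$.
Reciprocity gives
\begin{align}\label{eq:smooth:rec}
 \int\psi\,L(\partial_{12}\phi)\dd\lambda=\int\phi\,L(\partial_{12}\psi)\dd\lambda,\qquad\phi,\psi\in C_c^\infty((0,1)^2).
\end{align}

\emph{Step 1: inside a triangle.}
Fix one of the sixteen triangles $\Delta$, fix $g\in\G$, and set $q=p_g\circ g$.
Take $\psi,\chi\in C_c^\infty(\Delta)$ and $\phi=\chi\circ g$.
The eight images of $\Delta$ are disjoint, so \eqref{eq:eight} and~\eqref{eq:smooth:rec} reduce to
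\begin{align*}
 \int p_g\,\psi\,\partial_{12}\chi\dd\lambda=\int q\,\chi\,\partial_{12}\psi\dd\lambda.
\end{align*}
That is, $\partial_{12}(q\chi)=p_g\,\partial_{12}\chi$ as distributions on $\Delta$.
Choose $\chi$ locally equal to $1$, $u$, $v$ and $uv$.
We obtain in turn $\partial_{12}q=0$, $\partial_vq=0$, $\partial_uq=0$ and $q=p_g$.
Thus $p_g=p_g\circ g$, and $p_g$ is constant on each triangle.

\emph{Step 2: jump conditions.}
Put $N\phi=\sum_gp_g\cdot(\phi\circ g)$.
By Step~1 and a change of variables, the right-hand side of~\eqref{eq:smooth:rec} equals $\int N\phi\;\partial_{12}\psi\dd\lambda$.
Hence the distribution $\partial_{12}N\phi$ on $(0,1)^2$ is the bounded function $L(\partial_{12}\phi)$.

Let $z\in(0,1)^2$ be a relative interior point of an edge shared by two triangles.
Use orthonormal coordinates $(n,s)$ in which the edge is $\{n=0\}$, and let $j_g$ be the jump of $p_g$ across it.
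Near $z$, the function $N\phi$ is the sum of a smooth function and $J\one_{\{n>0\}}$, where
\begin{align*}
 J=\sum_{g\in\G}j_g\,(\phi\circ g).
\end{align*}
The singular part of $\partial_{12}(J\one_{\{n>0\}})$ must therefore vanish.

\emph{Step 3: diagonals.}
Suppose that the edge lies on a diagonal of a quadrant.
Then $\partial_{12}=\pm(\partial_n^2-\partial_s^2)/2$, and the singular part is
\begin{align*}
 \pm\tfrac12\{J(0,s)\,\delta'(n)+\partial_nJ(0,s)\,\delta(n)\},
\end{align*}
where $\delta$ is the Dirac distribution.
Hence $J(z)=\partial_nJ(z)=0$.
The orbit of $z$ lies in the open square, and its stabilizer in $\G$ is $\{\id,k\}$, where $k$ acts near $z$ as the reflection in the edge.
Take $\phi=\chi\circ g$ with $\chi$ supported in a small disc around $z$.
Near $z$ we have $J=j_g\chi+j_{gk}\,\chi\circ k$, and thus
\begin{align*}
 (j_g+j_{gk})\,\chi(z)=0,\qquad(j_g-j_{gk})\,\partial_n\chi(z)=0.
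\end{align*}
As $\chi$ is arbitrary, $j_g=0$.
Therefore $p_g$ is constant on each quadrant.
By $\varrho$-invariance, it equals a single constant $a_g$ on $\Omega_+$.

\emph{Step 4: medians.}
Let $z=(1/2,v)$ with $0<v<1/2$.
Now $\partial_{12}=\pm\partial_n\partial_s$, and the singular part is $\pm\partial_sJ(0,s)\,\delta(n)$.
The stabilizer of $z$ is trivial, and $\pi z$ lies in the open square.
We may thus take $\phi=\chi\circ\pi$ with $\chi$ supported near $z$, for which $J=j_\pi\chi$ near $z$.
It follows that $j_\pi=0$, that is, $a_\pi=a_{\bar\pi}=a_{\pi\varrho}$.
\end{proof}

Step~4 does not apply to $g\in\eta\HH$, since such a map sends the medians to the boundary of the square, where $\phi$ vanishes.
This is why $\HH$ contributes three vertices to the simplex, whereas $\eta\HH$ contributes four.

\begin{lemma}[Local measures]\label{lem:classification}
Every local $\kappa$ is of the form~\eqref{eq:simplex}.
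\end{lemma}

\begin{proof}
Each $T_g$ preserves $\lambda$ and is its own inverse.
By Lemmas~\ref{lem:eight} and~\ref{lem:constant},
\begin{align}\label{eq:general:field}
 \nu_C=4\sum_{g\in\G}a_g\,(T_g)_\#\mu_C
\end{align}
whenever $C$ has a bounded continuous density.
Note that $(T_\pi)_\#\mu_C+(T_{\pi\varrho})_\#\mu_C=\mu_{C^\pi}+\mu_{C^{\pi\varrho}}$.
Thus the right-hand side of~\eqref{eq:general:field} is the combination of the seven fields with the non-negative coefficients
\begin{align}\label{eq:weights}
 w_\tau=a_\id,\qquad w_\rc=a_\varrho,\qquad w_\dc=2a_\pi=2a_{\pi\varrho},\qquad w_h=a_{\eta h}\quad(h\in\HH).
\end{align}
By~\eqref{eq:field}, the identity~\eqref{eq:simplex} holds at all such copulas.
They include the Bernstein copulas, which are dense in $\Cop$ \citep[Section~4.1]{durantesempi2016}.
By continuity, \eqref{eq:simplex} holds on $\Cop$.
Evaluating it at $M$ shows that the coefficients sum to one.
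\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:kendall}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:local} and~\ref{lem:classification} show that (i) implies (iii).
Under (iii), the field is given by~\eqref{eq:general:field} and~\eqref{eq:weights} for every $C\in\Cop$.
Every $T_g$ preserves $\lambda$ and $\mu_M$, so (ii) follows.
Clearly (ii) implies (i).

For uniqueness, let $C=\Pi+\varepsilon\phi$ with $\phi\ne0$ smooth and compactly supported in a triangle of $\Omega_+$.
Then $\nu_C-\nu_\Pi$ has density $4\varepsilon\sum_ga_g\,(\partial_{12}\phi)\circ g$.
The eight functions $(\partial_{12}\phi)\circ g$ are non-zero and have disjoint supports.
Hence $\kappa$ determines the $a_g$.

To prove that the simplex is a face, suppose that one of its elements is $\kappa=t\kappa_1+(1-t)\kappa_2$ with $\kappa_1,\kappa_2\in\K$ and $0<t<1$.
The fields satisfy $\nu_C=t\nu^1_C+(1-t)\nu^2_C$ and are non-negative.
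Thus each $\kappa_i$ satisfies~\ref{L2}, and $\nu^i_\Pi$ is bounded above by a multiple of $\lambda$.
The operators of Section~\ref{sec:Lplus} are therefore defined, they are positive, and $L_+=tL^1_++(1-t)L^2_+$.
Since $L_+$ satisfies~\eqref{eq:local} by Lemma~\ref{lem:local}, so do $L^1_+$ and $L^2_+$.
By Lemma~\ref{lem:classification}, both $\kappa_1$ and $\kappa_2$ lie in the simplex.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kendall}]
The function $F=M-C_0$ vanishes outside $(0,1/4)^2$, and
\begin{align*}
 \int F\dd\mu_M=\frac1{96},\qquad\int F\dd\mu_{C_0}=\frac1{192}.
\end{align*}
Since $\mu_{C_0}(\Omega_+)=1$, we have $(T_g)_\#\mu_{C_0}=g_\#\mu_{C_0}$.
This measure equals $\mu_{C_0}$ for $g\in\{\id,\pi\}$.
Every other $g\in\G$ moves $(0,1/4)^2$ to a disjoint square on the diagonal, so $g_\#\mu_{C_0}$ agrees with $\mu_M$ on $(0,1/4)^2$.
By~\eqref{eq:field}, the symmetry of $b_\kappa$ and~\eqref{eq:general:field},
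\begin{align*}
 \kappa(C_0)=1-\int F\dd\nu_M-\int F\dd\nu_{C_0}=\frac{11}{12}+\frac1{48}\Bigl(w_\tau+\frac{w_\dc}2\Bigr).
\end{align*}
This lies in $[11/12,15/16]$, and it equals $15/16$ exactly when $w_\tau=1$.
\end{proof}

\section{Proofs for Section~\ref{sec:operators}}

\begin{proof}[Proof of Theorem~\ref{thm:operators}]
Sufficiency is contained in \citet[Proposition~4.2]{koike2026}.
For necessity, assume~\ref{S1}--\ref{S3}.
Since $Q(C,\Pi)=\rhoS(C)/3$, Conditions~\ref{S2} and~\ref{S3} give
\begin{align}\label{eq:rho:preserved}
 \rhoS(\Theta(C))=\rhoS(C),\qquad C\in\Cop.
\end{align}
As $M$ is the only copula with $\rhoS=1$, we have $\Theta(M)=M$.
Hence $\kappa_\Theta$ satisfies Theorem~\ref{thm:main}(ii), and
\begin{align*}
 \mu_{\Theta(C)}=\sum_{g\in\G}a_g\,(T_g)_\#\mu_C,\qquad C\in\Cop,
\end{align*}
with coefficients as in~\eqref{eq:weights}.
It remains to show that $a=\sum_{h\in\HH}a_{\eta h}$ is zero.

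Let $\psi(u,v)=(u-\frac12)(v-\frac12)$, so that $\rhoS(C)=12\int\psi\dd\mu_C$.
We have $\psi\circ T_g=\psi$ for $g\in\HH$, and $\psi\circ T_g=\psi\circ\eta$ for $g\in\eta\HH$.
Thus~\eqref{eq:rho:preserved} becomes
\begin{align*}
 a\int(\psi\circ\eta-\psi)\dd\mu_C=0,\qquad C\in\Cop.
\end{align*}
On $\Omega_\pm$, the integrand equals $\pm(\hat u+\hat v-\frac12)/2$.
Let $U$ be uniform, and let $C$ be the copula of $(U,V)$, where $V=U$ if $\hat U>1/4$ and $V=1-U$ otherwise.
At $(U,V)$ the integrand is $|\hat U-1/4|$, which is almost surely positive.
Hence $a=0$, and~\eqref{eq:triangle} follows.
\end{proof}

\end{document}
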